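\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[S-lemma with matrices of almost constant size]{An Approximate Noncommutative S-Lemma with Matrices of Almost Constant Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The S-lemma for hereditary noncommutative polynomials allows any number of constraints, provided that they are tested on matrices of all sizes. We ask how much is lost when only small matrices are tested. For the systems of $n$ quadratic inequalities that define the structured singular value with full blocks, we prove that doubling the matrix size reduces the worst-case loss to at most a constant times its logarithm. Thus $2\times2$ matrices lose a factor $O(\log n)$, $4\times4$ matrices lose $O(\log\log n)$, and matrices of size $2^{\log^* n}$ lose only an absolute constant. Rank reduction by random projection needs size of order $\log n$ for the last conclusion. An example shows that the result fails for arbitrary quadratic systems.
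\end{abstract}

\maketitle

\section{Introduction}

With one quadratic constraint, the classical S-lemma turns an implication between quadratic inequalities into a multiplier certificate. With several constraints the certificate may not exist \cite{PT}. Guo, Yan and Zhi \cite{GYZ} studied what happens when the variables are matrices. For one real symmetric scalar constraint, testing on numbers is as good as testing on all symmetric matrices \cite[Theorem 1.1]{GYZ}. For matrix-valued hereditary polynomials, and so for any number of constraints, testing on matrices of all sizes yields a completely positive multiplier \cite[Theorem 1.3]{GYZ}. Both results assume strict feasibility. Hereditary quadratics are also studied in \cite{HKV,IVW}.

These two theorems raise a quantitative question: with many constraints, how large must the matrices be? We consider it for the basic systems of robust control. There the scalar test is Doyle's structured singular value $\mu$, and the multiplier test is its diagonal scaling bound $\hmu$ \cite{Doyle,PD}. The two agree for at most three full blocks, but Treil \cite{Treil} proved that their ratio is unbounded. The bound $\hmu$ becomes exact when numbers are replaced by large enough matrices or by operators \cite{BFT,MT,BGH}.

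For $n$ constraints, the rank bounds of Barvinok and Pataki \cite{Bar,Pat} give exactness at size $O(\sqrt n)$. Random projection, as in So, Ye and Zhang \cite{SYZ}, loses a factor $n^{O(1/k)}$ at size $k$, up to logarithms. It loses a bounded factor once $k$ is of order $\log n$. We show that far smaller matrices suffice.

We work over $\C$; see Remark \ref{rem:real} for real data. Divide the noncommuting variables $x_1,\dots,x_m$ into nonempty groups $I_1,\dots,I_n$. For each $i$, let $\ell_{i1},\ell_{i2},\dots$ be finitely many linear forms in all the variables. For $\tau>0$ put
\begin{equation}\label{eq:g}
g_i^\tau=\tau^2\sum_b \ell_{ib}\ell_{ib}^*-\sum_{a\in I_i}x_ax_a^*\quad(1\le i\le n),
\qquad f^\tau=-g_n^\tau .
\end{equation}
The parameter $\tau$ measures the loss. Define the iterated logarithms
\[
L_0(n)=n,\qquad L_{j+1}(n)=\max\{1,\log_2L_j(n)\},
\]
and let $\log^*n$ be the least $j$ with $L_j(n)=1$. For instance, $\log^*n\le5$ when $n\le2^{65536}$.

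\begin{theorem}\label{thm:S}
There is an absolute constant $C$ with the following property. Let $j\ge0$, $k=2^j$ and $\tau=CL_j(n)$. Then each statement below implies the next.
\begin{enumerate}[\upshape (1)]
\item For every nonzero $X\in(\C^{k\times k})^m$ with $g_i^\tau(X)\succeq0$ for all $i<n$, the matrix $f^\tau(X)$ has a positive eigenvalue.
\item There are $\lambda_1,\dots,\lambda_{n-1}>0$ such that $f^1-\sum_{i<n}\lambda_ig_i^1$ has a positive definite coefficient matrix.
\item For every nonzero tuple $X$ of square matrices of any size with $g_i^1(X)\succeq0$ for all $i<n$, the matrix $f^1(X)$ is positive semidefinite and nonzero.
\end{enumerate}
In particular, for $k=2^{\log^*n}$ one can take $\tau=C$.
\end{theorem}

To restate this, let $H=H_1\oplus\dots\oplus H_n$ be a sum of nonzero finite-dimensional Hilbert spaces, and let $M$ be an operator on $H$. Write $M_k=M\otimes{\rm Id}_k$. It acts on $H\otimes\C^k$, whose blocks are $H_i\otimes\C^k$. We identify $d\in\C^n$ with the operator $\bigoplus_i d_i{\rm Id}$. Products, powers and exponentials of such vectors are taken coordinatewise. Put
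\begin{align*}
\mu_k(M)&=\max\{r\ge0:\ \exists\, \xi\ne0 \text{ with }\|(M_k\xi)_i\|\ge r\|\xi_i\|\text{ for all }i\},\\
\hmu(M)&=\inf_{w\in\R^n}\|M\|_w,\qquad\text{where }\|M\|_w=\|e^wMe^{-w}\|.
\end{align*}
Then $\mu_1$ is the structured singular value for $n$ full complex blocks, and $\mu_1\le\mu_2\le\dots\le\hmu$. Let $\Gamma_k(n)$ be the least constant such that $\hmu(M)\le\Gamma_k(n)\mu_k(M)$ for all $M$ with $n$ blocks of arbitrary dimensions.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $C$ such that, for all $k,n\ge1$,
\begin{equation}\label{eq:rec}
\Gamma_{2k}(n)\le C_0\log\frac{5\,\Gamma_k(n)}{\Gamma_{2k}(n)},
\end{equation}
and, for all $j\ge0$ and all $M$ with $n$ blocks,
\begin{equation}\label{eq:main}
\mu_{2^j}(M)\le\hmu(M)\le C\,L_j(n)\,\mu_{2^j}(M).
\end{equation}
\end{theorem}

The proof compares two estimates for products $MWM$ with $W$ block diagonal. The first is a lower bound that does not depend on any dimension.

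\begin{theorem}\label{thm:W}
There is an absolute constant $c\in(0,1)$ with the following property. If $\hmu(M)=1$, then there is a block diagonal contraction $W$ on $H$ such that
\[
\|MWM\|_w\ge c\qquad\text{for every }w\in\R^n\text{ with }\|M\|_w\le14 .
\]
\end{theorem}

The point is that one $W$ serves all these scalings. The second estimate goes the other way. If \eqref{eq:rec} failed, then for a nearly extremal $M$ each product $MWM$ could be made small by such a scaling.

Section 2 collects standard facts. Section 3 proves Theorem \ref{thm:W}, Section 4 proves the second estimate, and Section 5 combines them. Section 6 discusses the limits of the result. We have not tried to optimize the constants, which are very large.

\section{Preliminaries}

\subsection{Interpolation of scalings}
For $w\in\C^n$, the norm $\|T\|_w=\|e^wTe^{-w}\|$ depends only on $\operatorname{Re}w$. The following convexity is well known; compare \cite{SO}.

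\begin{lemma}\label{lem:int}
Let $T$ be an operator on $H$ and let $0<\theta<1$.
\begin{enumerate}[\upshape (1)]
\item For $w,w'\in\C^n$ we have $\|T\|_{(1-\theta)w+\theta w'}\le\|T\|_w^{1-\theta}\|T\|_{w'}^{\theta}$.
\item If $a,b,a',b'\in\R^n_{\ge0}$ satisfy $T^*aT\preceq b$ and $T^*a'T\preceq b'$, then
\[
T^*a^{1-\theta}(a')^{\theta}T\preceq b^{1-\theta}(b')^{\theta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the three lines theorem, $\|e^uTe^{-v}\|$ is a log-convex function of $(u,v)\in\R^n\times\R^n$. This gives (1). It also gives (2) for strictly positive weights, since $T^*aT\preceq b$ then means $\|a^{1/2}Tb^{-1/2}\|\le1$. In general, add $\varepsilon$ to $a,a'$ and $\varepsilon(1+\|T\|^2)$ to $b,b'$, and let $\varepsilon\to0$.
\end{proof}

\subsection{Separation and a first bound}

\begin{lemma}\label{lem:sep}
If $\hmu(M)\ge1$, there is a nonzero $\Omega\succeq0$ on $H$ whose diagonal blocks satisfy
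\begin{equation}\label{eq:Omega}
\tr(M\Omega M^*)_{ii}\ge\omega_i:=\tr\Omega_{ii}\qquad(1\le i\le n).
\end{equation}
Consequently, for $a,b\in\R^n_{\ge0}$,
\begin{equation}\label{eq:test}
M^*aM\preceq b\quad\Longrightarrow\quad\sum_i a_i\omega_i\le\sum_i b_i\omega_i .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $(\tr(M\Omega M^*)_{ii}-\tr\Omega_{ii})_i$, with $\Omega\succeq0$ of trace one, form a compact convex set. If it misses $\R^n_{\ge0}$, separation gives $\lambda\in\R^n_{\ge0}$ with $M^*\lambda M\prec\lambda$. Then $\lambda$ is strictly positive and $\hmu(M)<1$, a contradiction. For \eqref{eq:test}, take the trace against $\Omega$.
\end{proof}

Any polynomial bound on $\Gamma_1$ will be enough to start the recursion.

\begin{lemma}\label{lem:start}
We have $1\le\Gamma_{k+1}(n)\le\Gamma_k(n)\le5n$.
\end{lemma}

\begin{proof}
Only $\Gamma_1(n)\le5n$ needs proof. Let $\hmu(M)=1$, and let $\xi$ be a complex Gaussian vector with the covariance $\Omega$ of Lemma \ref{lem:sep}. Almost surely $\xi\neq0$, and $\xi_i=0$ whenever $\omega_i=0$.

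Let $\omega_i>0$. By Markov's inequality, $\|\xi_i\|^2>3n\omega_i$ has probability at most $1/(3n)$. The variable $Q=\|(M\xi)_i\|^2/\mathbb{E}\|(M\xi)_i\|^2$ is a convex combination, with coefficients $\sigma_b$, of independent exponential variables of mean one. Hence
\[
\mathbb{P}(Q\le\delta)\le e\,\mathbb{E}e^{-Q/\delta}=e\prod_b(1+\sigma_b/\delta)^{-1}\le e\delta .
\]
Take $\delta=1/(6n)$. Since $1/3+e/6<1$, some $\xi\ne0$ satisfies $\|\xi_i\|^2\le18n^2\|(M\xi)_i\|^2$ for all $i$.
\end{proof}

\subsection{Feedback}
Let $Z$ be block diagonal with $\|Z\|\mu_1(M)<1$. Then $\xi=ZM\xi$ forces $\xi=0$, so we can define
\[
G(Z)=M({\rm Id}-ZM)^{-1}.
\]
We regard $G(Z)\oplus M$ as an operator with the $n$ blocks $H_i\oplus H_i$. Thus $\|G(Z)\oplus M\|_w=\max\{\|G(Z)\|_w,\|M\|_w\}$.

\begin{lemma}\label{lem:fb}
If $Z$ is block diagonal and $\|Z\|\mu_{2k}(M)\le1/2$, then
\[
\mu_{2k}(G(Z))\le2\mu_{2k}(M)\qquad\text{and}\qquad\mu_k(G(Z)\oplus M)\le2\mu_{2k}(M).
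\]
\end{lemma}

\begin{proof}
Let $u\ne0$ and $\eta=G(Z)_{2k}u$ satisfy $\|\eta_i\|\ge r\|u_i\|$ for all $i$, with $r>0$. The vector $\xi=({\rm Id}-Z_{2k}M_{2k})^{-1}u$ is nonzero, and we have $\eta=M_{2k}\xi$ and $\xi=u+Z_{2k}\eta$. Thus $\|\xi_i\|\le(r^{-1}+\|Z\|)\|\eta_i\|$. It follows that $1\le(r^{-1}+\|Z\|)\mu_{2k}(M)$, so $r\le2\mu_{2k}(M)$.

For the second inequality, apply the same argument at size $k$ to $M\oplus M$ with the feedback $Z\oplus0$. Here $\mu_k(M\oplus M)=\mu_{2k}(M)$.
\end{proof}

\section{One contraction for all scalings}

We look for a vector $\xi\in H\otimes\C^4$ such that $\|\xi_i\|$ is at most a constant times $\|(M_4\xi)_i\|$ for most $i$. Here ``most'' must hold for many different weights at once, so a random choice is not enough.

We obtain $\xi$ by minimizing an energy. Lower bounds were drawn from extremality in this way by Nazarov \cite{Naz} and Ball \cite{Ball}, and second order conditions for low rank semidefinite programs are used in \cite{MMMO}. Our energy also contains a variable weight $p$, which plays the role of a Rubio de Francia majorant \cite{RdF}.

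\begin{lemma}\label{lem:V}
Suppose that $\|M\|\le14$ and $\hmu(M)\ge1$. There is a block diagonal contraction $V$ on $H\otimes\C^4$ such that
\[
\|M_4VM_4\|_{w/3}\ge10^{-12}\qquad\text{for every }w\in\R^n\text{ with }\|M\|_w\le14.
\]
\end{lemma}

\begin{proof}
Take $\Omega$ and $\omega$ from Lemma \ref{lem:sep}. From now on we use only \eqref{eq:Omega} and the norm bounds. We may assume that all $\omega_i>0$. Indeed, compressing $M$ to the blocks with $\omega_i>0$ preserves \eqref{eq:Omega} and increases no norm $\|\cdot\|_w$. A contraction $V$ that works for the compression works for $M$ after extension by zero.

\smallskip
\noindent\emph{Step 1: a cone of weights.} Let
\[
\mathcal K=\{\lambda\in\R^n_{\ge0}:\ M^*\lambda^3M\preceq196\,\lambda^3\}.
\]
This is a closed cone containing $\mathbf1=(1,\dots,1)$. Two applications of Lemma \ref{lem:int}(2) give
\begin{equation}\label{eq:triple}
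M^*\lambda\lambda'\lambda''M\preceq196\,\lambda\lambda'\lambda''\qquad(\lambda,\lambda',\lambda''\in\mathcal K).
\end{equation}
Expanding $(\lambda+\lambda')^3$ now shows that $\mathcal K$ is closed under addition.

\smallskip
\noindent\emph{Step 2: the energy.} For $\xi\in H\otimes\C^4$ and $p\in\mathbf1+\mathcal K$, put $\eta=M_4\xi$ and
\[
\mathcal E(\xi,p)=\sum_i\left(\frac{\|\xi_i\|^6}{\omega_i^2p_i}+\frac{\omega_i^2p_i^3}{\|\eta_i\|^2}+\omega_ip_i^2\right)\in(0,\infty].
\]
By \eqref{eq:Omega}, no block row of $M$ vanishes, so $\mathcal E$ is finite somewhere. Its sublevel sets are closed. They are also bounded, since the third term bounds $p$ and the first then bounds $\xi$. Fix a minimizer $(\xi,p)$. All $\eta_i$ are nonzero, and $p\in\mathcal K$. Set
\[
s_i=\frac{\|\xi_i\|^2}{\omega_ip_i},\qquad t_i=\frac{\|\eta_i\|^2}{\omega_ip_i}.
\]

Let $K=10^9$ and $B=\{i:s_i>K^2t_i\}$. For $i\in B$ put $V_i=0$. For $i\notin B$ put $V_i=\xi_i\eta_i^*/(K\|\eta_i\|^2)$. Then $V=\bigoplus_iV_i$ is a contraction, and
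\begin{equation}\label{eq:V}
K\,M_4VM_4\,\xi=\eta-M_4\mathbf1_B\xi,
\end{equation}
where $\mathbf 1_B$ is the indicator vector of $B$.

Now let $\|M\|_w\le14$, and put $\lambda=e^{2w/3}$, so that $\lambda\in\mathcal K$. For $a\in\R^n$ write
\[
\av{a}=\sigma^{-2}\sum_i\lambda_i\omega_ip_i\,a_i,\qquad\text{where }\sigma^2=\sum_i\lambda_i\omega_ip_i .
\]
This is an average with respect to a probability measure.

\smallskip
\noindent\emph{Step 3: variation of $p$.} For $\varepsilon\ge0$ we have $p+\varepsilon\lambda\in\mathbf1+\mathcal K$. The derivative of $\mathcal E(\xi,p+\varepsilon\lambda)$ at $\varepsilon=0$ is $\sum_i\lambda_i\omega_ip_i(-s_i^3+3t_i^{-1}+2)$. It is nonnegative, so
\begin{equation}\label{eq:first}
\av{s^3}\le3\av{t^{-1}}+2 .
\end{equation}

\smallskip
\noindent\emph{Step 4: variation of $\xi$.} Let $v\in H$, and let $e_1,\dots,e_4$ be the standard basis of $\C^4$. If $\varphi$ is twice continuously differentiable near $r=\|\xi_i\|^2$ and $\varphi''(r)\ge0$, then
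\begin{align*}
\sum_{\alpha=1}^4\partial_\zeta\partial_{\bar\zeta}\,
\varphi\big(\|\xi_i+\zeta\, v_i\otimes e_\alpha\|^2\big)\Big|_{\zeta=0}
&=4\varphi'(r)\|v_i\|^2+\varphi''(r)\sum_{\alpha=1}^4|\xi_i^*(v_i\otimes e_\alpha)|^2\\
&\le\big(4\varphi'(r)+r\varphi''(r)\big)\|v_i\|^2 .
\end{align*}
The same holds with $\eta_i$ and $(Mv)_i$ in place of $\xi_i$ and $v_i$. The factor $4\varphi'+r\varphi''$ equals $18r^2$ for $\varphi(r)=r^3$, and $-2r^{-2}$ for $\varphi(r)=r^{-1}$.

Each function $\zeta\mapsto\mathcal E(\xi+\zeta\, v\otimes e_\alpha,p)$ has a minimum at $0$. Adding their Laplacians gives
\[
0\le18\sum_ip_is_i^2\|v_i\|^2-2\sum_ip_it_i^{-2}\|(Mv)_i\|^2 .
\]
Since $v$ is arbitrary, $M^*pt^{-2}M\preceq9\,ps^2$. By \eqref{eq:triple} we also have $M^*p\lambda^2M\preceq196\,p\lambda^2$. Lemma \ref{lem:int}(2) with $\theta=1/2$ yields
\[
M^*p\lambda t^{-1}M\preceq42\,p\lambda s .
\]
By \eqref{eq:test},
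\begin{equation}\label{eq:second}
\av{t^{-1}}\le42\av{s}.
\end{equation}

\smallskip
\noindent\emph{Step 5: conclusion.} From \eqref{eq:first} and \eqref{eq:second} we get $\av{s}^3\le\av{s^3}\le126\av{s}+2$. Therefore
\[
\av{s}\le12,\qquad\av{s^3}\le1514,\qquad\av{t^{-1}}\le504,\qquad\av{t}\ge1/504 .
\]
By the definition of $B$ and the Cauchy--Schwarz inequality,
\[
\av{s\mathbf1_B}\le K^{-1}\av{s^{3/2}t^{-1/2}}\le K^{-1}\sqrt{1514\cdot504}\le874/K .
\]
Write $|u|=\|\lambda^{1/2}u\|$. The associated operator norm is $\|\cdot\|_{w/3}$. Taking $\lambda'=\lambda''=\mathbf1$ in \eqref{eq:triple} gives $\|M_4\|_{w/3}\le14$. Hence
\[
|\xi|\le4\sigma,\qquad|\eta|\ge\sigma/23,\qquad|M_4\mathbf1_B\xi|\le14\sqrt{874/K}\,\sigma\le\sigma/70 .
\]
By \eqref{eq:V}, $|M_4VM_4\xi|\ge\sigma/(35K)$. Thus $\|M_4VM_4\|_{w/3}\ge1/(140K)\ge10^{-12}$.
\end{proof}

\noindent{\itshape Proof of Theorem \ref{thm:W}.}
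Scalings commute with block diagonal operators. After replacing $M$ by a suitable $e^uMe^{-u}$, we may therefore assume $\|M\|\le14$. Take $V$ from Lemma \ref{lem:V} and write $V=\sum_{\alpha,\beta=1}^4V_{\alpha\beta}\otimes e_\alpha e_\beta^*$. Each $V_{\alpha\beta}$ is a block diagonal contraction on $H$. Choose $c>0$ with $16\cdot196\,c^{1/48}<10^{-12}$. We claim that one of the $V_{\alpha\beta}$ can serve as $W$.

Otherwise there are $w_{\alpha\beta}\in\R^n$ with $\|M\|_{w_{\alpha\beta}}\le14$ and $\|MV_{\alpha\beta}M\|_{w_{\alpha\beta}}<c$. Let $w$ be their average. By Lemma \ref{lem:int}(1), $\|M\|_w\le14$. Moreover,
\[
\frac w3=\frac23\cdot0+\frac1{48}\sum_{\alpha,\beta}w_{\alpha\beta}
\]
is a convex combination of $17$ scalings. Each $MV_{\alpha\beta}M$ has norm at most $196$ in all of them, and less than $c$ in one of them. So $\|MV_{\alpha\beta}M\|_{w/3}\le196\,c^{1/48}$. Summing over $\alpha,\beta$ contradicts Lemma \ref{lem:V}. \qed

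\section{Holomorphic families of scalings}

The next lemma is the usual fitting of frequency dependent scalings by holomorphic ones \cite{PD}. It is also a form of Kiselman's minimum principle \cite{Kis}.

\begin{lemma}\label{lem:hol}
Let $F$ be an operator-valued function, holomorphic near the closed unit disc, with $\hmu(F(\zeta))<a$ for $|\zeta|=1$. There is a polynomial $h:\C\to\C^n$ such that $\|F(\zeta)\|_{h(\zeta)}\le a$ for $|\zeta|\le1$.
\end{lemma}

\begin{proof}
Near each point of the circle, some constant $w$ satisfies $\|F(\zeta)\|_w<a$. A partition of unity and Lemma \ref{lem:int}(1) give a continuous function $w(\zeta)\in\R^n$ with $\|F(\zeta)\|_{w(\zeta)}<a$ on the circle. The inequality persists when $w$ is replaced by a close enough real trigonometric polynomial, which is $\operatorname{Re}h$ for some polynomial $h$. Apply the maximum principle to $e^hFe^{-h}$.
\end{proof}

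A bound on each $\hmu(F(\zeta))$ does not control $F'(0)$, because $F(\zeta)$ could move along a single orbit of the scaling group. A joint scaling of $F(\zeta)$ and $F(0)$ limits this motion. The joint bound enters only through its logarithm, and this is the source of the logarithm in \eqref{eq:rec}.

\begin{lemma}\label{lem:small}
Let $F$ be holomorphic near the closed unit disc, with $F(0)=M$ and $F'(0)=R\,MWM$, where $R>0$ and $W$ is a block diagonal contraction. Let $\Lambda\ge5$, and suppose that
\[
\hmu(F(\zeta))<5\quad\text{and}\quad\hmu(F(\zeta)\oplus M)<\Lambda\qquad(|\zeta|=1).
\]
If $\rho=R/\log\Lambda\ge1$, then there is $w\in\R^n$ with
\[
\|M\|_w\le14\qquad\text{and}\qquad\|MWM\|_w\le63/\sqrt\rho .
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:hol} gives polynomials $h$ and $\tilde h$ such that, on the closed disc,
\[
\|F(\zeta)\|_{h(\zeta)}\le5,\qquad\|F(\zeta)\|_{\tilde h(\zeta)}\le\Lambda,\qquad\|M\|_{\tilde h(\zeta)}\le\Lambda .
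\]
In particular $\|M\|_{h(0)}\le5$. Let $\theta=1/\log\Lambda\in(0,1)$, and put
\[
u(\zeta)=(1-\theta)h(\zeta)+\theta\tilde h(\zeta),\qquad v(\zeta)=(1-\theta)h(0)+\theta\tilde h(\zeta).
\]
Since $5^{1-\theta}\Lambda^\theta\le5e<14$, Lemma \ref{lem:int}(1) gives
\[
\|F(\zeta)\|_{u(\zeta)}\le14,\qquad\|M\|_{v(\zeta)}\le14\qquad(|\zeta|\le1).
\]

Write $w_0=h(0)$, $w_1=u(0)=v(0)$ and $N=MWM$. Then $\|N\|_{w_0}\le25$ and $\|N\|_{w_1}\le196$. Cauchy's estimate for the derivatives at $0$ of $e^hFe^{-h}$, $e^uFe^{-u}$ and $e^vMe^{-v}$ gives
\begin{gather*}
\|RN+[h'(0),M]\|_{w_0}\le5,\\
\|RN+[u'(0),M]\|_{w_1}\le14,\qquad\|[v'(0),M]\|_{w_1}\le14 .
\end{gather*}
Note that $u'(0)-v'(0)=(1-\theta)h'(0)$. Hence the operators
\[
E_0=(1-\theta)\big(RN+[h'(0),M]\big),\qquad E_1=RN+(1-\theta)[h'(0),M]
\]
satisfy
\[
\|E_0\|_{w_0}\le5,\qquad\|E_1\|_{w_1}\le28,\qquad E_1-E_0=\rho N .
\]
As $\rho\ge1$, the last identity bounds each operator in the other scaling:
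\[
\|E_0\|_{w_1}\le28+196\rho\le224\rho,\qquad\|E_1\|_{w_0}\le5+25\rho\le30\rho .
\]
Let $w=\operatorname{Re}(w_0+w_1)/2$. By Lemma \ref{lem:int}(1), $\|M\|_w\le14$ and
\[
\rho\|N\|_w\le\|E_0\|_w+\|E_1\|_w\le\sqrt{1120\rho}+\sqrt{840\rho}\le63\sqrt\rho .\qedhere
\]
\end{proof}

\section{S-lemma with matrices of almost constant size}

\noindent{\itshape Proof of Theorem \ref{thm:main}.}
Write $\Gamma=\Gamma_{2k}(n)$, which is finite by Lemma \ref{lem:start}. In the spirit of Zalcman's rescaling argument \cite{Zal}, we work at a nearly extremal point. Choose $M$ with $n$ blocks such that
\[
\hmu(M)=1\qquad\text{and}\qquad\mu_{2k}(M)\le2/\Gamma .
\]
Let $W$ be the contraction given by Theorem \ref{thm:W}, and put
\[
R=\Gamma/4,\qquad\Lambda=5\,\Gamma_k(n)/\Gamma\ge5,\qquad F(\zeta)=G(R\zeta W).
\]
The function $F$ is holomorphic for $|\zeta|<2$, with $F(0)=M$ and $F'(0)=R\,MWM$.

Both $F(\zeta)$ and $F(\zeta)\oplus M$ have $n$ blocks. For $|\zeta|\le1$, Lemma \ref{lem:fb} therefore gives
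\begin{align*}
\hmu(F(\zeta))&\le\Gamma\,\mu_{2k}(F(\zeta))\le4,\\
\hmu(F(\zeta)\oplus M)&\le\Gamma_k(n)\,\mu_k(F(\zeta)\oplus M)\le4\,\Gamma_k(n)/\Gamma<\Lambda .
\end{align*}
Let $\rho=R/\log\Lambda$. If $\rho\ge1$, then Lemma \ref{lem:small} and the choice of $W$ give $c\le63/\sqrt\rho$. So $\rho\le(63/c)^2$ in all cases. This is \eqref{eq:rec} with $C_0=4(63/c)^2$.

Now choose $C\ge5$ with $C_0(1+\log(5C))\le C$. We prove $\Gamma_{2^j}(n)\le CL_j(n)$ by induction. The case $j=0$ is Lemma \ref{lem:start}. If it holds for $j$, then \eqref{eq:rec} and $\Gamma_{2^{j+1}}(n)\ge1$ give
\[
\Gamma_{2^{j+1}}(n)\le C_0\big(\log(5C)+\log L_j(n)\big)\le C_0\big(\log(5C)+1\big)L_{j+1}(n)\le CL_{j+1}(n).
\]
This proves \eqref{eq:main}. \qed

\medskip
\noindent{\itshape Proof of Theorem \ref{thm:S}.}
(2)$\Longrightarrow$(3): For some $\varepsilon>0$ and all $X$,
\[
f^1(X)\succeq\sum_{i<n}\lambda_ig_i^1(X)+\varepsilon\sum_aX_aX_a^* .
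\]

(1)$\Longrightarrow$(2): Suppose first that each group has as many forms as variables. Let $H_i=\C^{I_i}$, and let $M$ be the matrix whose $i$th block row lists the coefficients of the forms $\ell_{ib}$.

Assume that $\mu_k(M)\ge1/\tau$. Then there are row vectors $z_1,\dots,z_m\in\C^{1\times k}$, not all zero, with
\begin{equation}\label{eq:rows}
\tau^2\sum_b\|\ell_{ib}(z)\|^2\ge\sum_{a\in I_i}\|z_a\|^2\qquad(1\le i\le n).
\end{equation}
Let $X_a$ have first row $z_a$ and all other rows zero. Then $g_i^\tau(X)\succeq0$ for all $i\le n$. In particular $f^\tau(X)\preceq0$, contrary to (1).

Hence $\mu_k(M)<1/\tau$, and $\hmu(M)<1$ by \eqref{eq:main}. So $\lambda-M^*\lambda M\succ0$ for some strictly positive $\lambda$, which we normalize by $\lambda_n=1$. The transpose of this matrix is the coefficient matrix of $f^1-\sum_{i<n}\lambda_ig_i^1$.

In general, equalize each group by adding zero forms, or new variables that occur in no form. In a nonzero solution of the enlarged system \eqref{eq:rows}, some form is nonzero, and hence so is some original variable. Deleting the new variables then leaves a nonzero solution of the original system. So the argument above applies, and we finish by passing to a principal submatrix. \qed

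\begin{remark}\label{rem:real}
If the forms are real, as in \cite{GYZ}, a solution of \eqref{eq:rows} in $\C^k$ is a solution in $\R^{2k}$. Theorem \ref{thm:S} then holds with real matrices of size $2^{j+1}$ in statement (1).
\end{remark}

\section{Other quadratic systems}

In \eqref{eq:g} the positive parts are arbitrary, but the negative parts involve disjoint groups of variables. This is what makes the class closed under feedback. A standard covering argument shows that the hypothesis cannot be dropped. In particular, Theorem \ref{thm:S} cannot follow from a rank reduction theorem for general semidefinite programs.

\begin{example}
Fix $k\ge1$ and $\tau\ge1$, and let $\delta=1/(2\tau\sqrt{k+1})$. Let $a_1,\dots,a_n$ be a $\delta$-net in the unit sphere of $\C^{k+1}$, with $n\le(3/\delta)^{2k+2}$. Put $\ell_i=\sum_ba_{ib}x_b$ and
\[
q_i^\tau=\tau^2(k+1)\,\ell_i\ell_i^*-\sum_{b=1}^{k+1}x_bx_b^* .
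\]
The matrices $X_b=e_1e_b^*$ of size $k+1$ satisfy $q_i^1(X)=0$ for all $i$. So no combination $-\sum_i\lambda_iq_i^1$ has a positive definite coefficient matrix.

On the other hand, let $X$ be a nonzero tuple of size $k$. Choose $v$ such that the rows $v^*X_b$ are not all zero. These $k+1$ rows have a linear dependence with a unit coefficient vector, and some $a_i$ lies within $\delta$ of it. Then $\|v^*\ell_i(X)\|^2\le\delta^2\sum_b\|v^*X_b\|^2$, so $v^*q_i^\tau(X)v<0$. Thus the system $q_i^\tau\succeq0$ has no nonzero solution of size $k$.

Here $n\le(6\tau\sqrt{k+1})^{2k+2}$. For such systems a fixed size therefore loses a power of $n$, and a bounded loss requires size at least of order $\log n/\log\log n$.
\end{example}

\subsection*{Some discussions}
We do not know whether the bounds in \eqref{eq:main} are sharp for $j\ge1$, or whether one fixed size already gives an absolute constant. By Treil's theorem, size one does not.

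The recursion reduces the second question to a comparison of two fixed sizes. Suppose that $\mu_{2k}\le A\mu_k$ for some $k$ and $A$ and all $M$. Then $\Gamma_k(n)\le A\Gamma_{2k}(n)$, and \eqref{eq:rec} gives $\Gamma_k(n)\le C_0A\log(5A)$ for all $n$. For example, $2\times2$ matrices approximate all sizes within a constant if and only if they approximate $4\times4$ matrices within a constant.

\end{document}
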